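# A Short Proof of a Corrected Coding Condition for Detecting Stealthy Data Injection Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns the detection of stealthy sensor attacks by coding the measurements with an invertible matrix $\Sigma$. The plant $(A,B,C)$ is linear and is monitored by a stable steady-state Kalman filter. The main theorem of Miao, Zhu, Pajic and Pappas asserts that an attack based on one unstable eigenvector $v$ produces a divergent residue whenever $\Sigma$ changes the direction of $Cv$. As printed, that statement is false. We prove its exact form using one linear system and a geometric series. For an attack based on a real eigenvector $v$ with unstable eigenvalue $\lambda$, the residue change tends to infinity if $\Sigma^{-1}Cv\notin C\ker(A-\lambda I)$, and is bounded otherwise. When the eigenspace is a line, the original condition is correct once reversal of direction is also excluded. The same calculation characterizes the matrices that expose, over a sliding window, every stealthy attack with divergent estimation error.

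## I. Introduction

A cyber-physical system is commonly monitored by testing the residue of a state estimator. An attacker who knows the model can defeat this test. When the plant has an unstable mode, suitable false sensor data drive the estimation error to infinity while changing the residue by a bounded amount. Such attacks were characterized by Mo and Sinopoli [3] and by Kwon, Liu and Hwang [4]. Defenses that protect selected channels or authenticate selected packets are studied in [5], [6].

Another defense is to make the attacker's model wrong. Teixeira et al. determine which modifications of a system reveal zero-dynamics attacks [7]. Weerakkody and Sinopoli switch the system matrices in secret, and give an eigenvector test for whether an attack designed for one model can pass under another [8]. Miao, Zhu, Pajic and Pappas leave the plant unchanged and multiply the measurements by a secret invertible matrix $\Sigma$ [1], [2]. Later work treats coding for power system state estimation [9] and stochastic coding [10].

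The main result of [1] is its Theorem 1 (we use the numbering of the arXiv version). It considers a stealthy attack based on one unstable eigenvector $v$, and asserts that the residue change of the coded system tends to infinity provided that

$$
\kappa:=\frac{(Cv)^T\Sigma Cv}{\|\Sigma Cv\|\,\|Cv\|}\neq 1. \tag{1}
$$

However, this condition is not sufficient, so the literal statement cannot be proved. For example, $\Sigma=-I$ satisfies (1) and only changes the sign of the residue change. We therefore prove the conclusion in every case where it is true, and disprove it in all the others. We know of no earlier correction, and of no proof other than those proposed in [1], [2].

This note makes three contributions, all under the assumption of [1] that the filter is stable.

1. For attacks based on one real unstable eigenvector, we give a short, self-contained proof of a necessary and sufficient condition for divergence (Theorem 1).
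2. We show that (1) fails in two ways: $\Sigma$ may reverse $Cv$, or decoding may turn $Cv$ into the output of another eigenvector with the same eigenvalue.
3. We extend the calculation to arbitrary stealthy attacks, with divergence measured over a window (Theorem 2), and determine when a suitable $\Sigma$ exists (Corollary 2).

The technique is classical. It is the computation of a steady-state response, as in linear regulator theory [11], and the extension also uses the eigenvector argument of Hautus [12]. The closest earlier condition we know is [8, Theorem 12], which concerns exact matching of noise-free outputs.

Section II fixes the model, and Section III contains the main theorem and its extension. Section IV treats the existence of coding matrices. Section V gives the counterexamples, and Section VI concludes.

## II. System and Attack Model

### A. Linear system model

The plant and its steady-state filter are

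$$
\begin{aligned}
x_{k+1}&=Ax_k+Bu_k+w_k, & y_k&=Cx_k+\eta_k,\\
\hat x_{k+1}&=A\hat x_k+Bu_k+Kz_{k+1}, & z_{k+1}&=y_{k+1}-C(A\hat x_k+Bu_k).
\end{aligned} \tag{2}
$$

Here $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^p$, and the noises $w_k,\eta_k$ have covariances $Q,R$. The vector $z_k$ is the residue, and $e_k=x_k-\hat x_k$ is the estimation error.

An eigenvalue $\lambda$ is *unstable* if $|\lambda|\ge1$, and a matrix is *stable* if it has no unstable eigenvalue. As in [1, Section II-B], we assume throughout that

$$F:=A-KCA\quad\text{is stable.}$$

This holds for the Kalman gain when $R$ is positive definite, $(A,C)$ is detectable and $(A,Q^{1/2})$ is stabilizable [13]. We use no other property of $K$.

Let $E_\lambda=\{x\in\mathbb C^n:Ax=\lambda x\}$. For unstable $\lambda$, the matrix $C$ is injective on $E_\lambda$, because $x\in E_\lambda$ and $Cx=0$ give $Fx=\lambda x$.

### B. Data injection and coding

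Suppose that $a_k$ is added to the measurement entering the filter. Subtract the attack-free run from the attacked run with the same noise. The changes $\varepsilon_k$ in the error and $\zeta_k$ in the residue satisfy

$$
\varepsilon_{k+1}=A\varepsilon_k-K\zeta_{k+1},\qquad \zeta_{k+1}=CA\varepsilon_k+a_{k+1},\qquad \varepsilon_0=0. \tag{3}
$$

We call $(\varepsilon,\zeta)$ the *response* to $a$. Eliminating $\zeta$ gives

$$
\varepsilon_{k+1}=F\varepsilon_k-Ka_{k+1}. \tag{4}
$$

The attacker adds a sequence $y^a_k$ on the sensor channel. In the coded system the sensors transmit $\Sigma y_k$, where $\Sigma\in\mathbb R^{p\times p}$ is invertible, and the receiver applies $\Sigma^{-1}$. As in [1], we write

- $(\Delta e,\Delta z)$ for the response to $y^a$, which describes the uncoded system;
- $(\Delta e',\Delta z')$ for the response to $\Sigma^{-1}y^a$, which describes the coded system.

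We write $f_k\approx g_k$ if $\sup_k\|f_k-g_k\|<\infty$, where $\|\cdot\|$ is the Euclidean norm. A stable matrix $G$ satisfies $\sum_j\|G^j\|<\infty$, and therefore

$$
d_{k+1}\approx Gd_k\quad\Longrightarrow\quad d_k\approx0. \tag{5}
$$

**Definition 1.** An attack is *stealthy* if $\Delta z_k\approx0$. Let $v$ be a real eigenvector of $A$ with unstable eigenvalue $\lambda$. A stealthy attack is *based on $v$* if $\Delta e_k\approx c_kv$ for real numbers $c_k$ with $|c_k|\to\infty$.

This is the form of attack from which the proof in [1] starts, with a reference to [4]. If $\lambda$ is algebraically simple and is the only unstable eigenvalue, then every stealthy attack with $\|\Delta e_k\|\to\infty$ has this form. Indeed, (3) gives $\Delta e_{k+1}\approx A\Delta e_k$, so by (5) the component of $\Delta e_k$ in the stable invariant subspace of $A$ is bounded. Attacks not of this form are covered in Section III-C.

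## III. Coding Conditions for Detecting Stealthy Injections

### A. Limitations of the direction condition

Theorem 1 of [1] assumes that $(A,C)$ is detectable, that $v$ lies in the controllable subspace of $(F,K)$, and that the attack is based on $v$. It claims that (1) implies $\|\Delta z'_k\|\to\infty$.

Its proof takes the unbounded part of $\Delta e'_k$ to be $c_kv$, the same as that of $\Delta e_k$. This step is invalid, because the filter responds to the decoded injection and its error generally grows in a different direction (see Example 1). The proof below solves for that direction.

### B. Attacks based on one eigenvector

**Theorem 1.** *Assume that $F$ is stable and $\Sigma$ is invertible. Consider a stealthy attack based on a real eigenvector $v$ with unstable eigenvalue $\lambda$. If*

$$
\Sigma^{-1}Cv\notin CE_\lambda, \tag{6}
$$

*then $\|\Delta z'_k\|\to\infty$. Otherwise $\Delta z'_k$ is bounded.*

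*Proof.* Substituting $\Delta e_k\approx c_kv$ and $\Delta z_k\approx0$ into (3) gives

$$
c_{k+1}\approx\lambda c_k,\qquad y^a_{k+1}\approx-\lambda c_kCv. \tag{7}
$$

Consider the following linear equations in a pair of vectors $(s,r)$:

$$
\lambda s=As-Kr,\qquad r=CAs-\lambda\Sigma^{-1}Cv. \tag{8}
$$

Eliminating $r$ leaves $(\lambda I-F)s=\lambda K\Sigma^{-1}Cv$. Since $F$ is stable, there is exactly one solution. By (4) and (7), the sequence $d_k=\Delta e'_k-c_ks$ satisfies

$$
d_{k+1}\approx Fd_k+c_k\,(Fs+\lambda K\Sigma^{-1}Cv-\lambda s)=Fd_k .
$$

Thus $\Delta e'_k\approx c_ks$ by (5), and

$$
\Delta z'_{k+1}=CA\Delta e'_k+\Sigma^{-1}y^a_{k+1}\approx c_kr. \tag{9}
$$

So $\|\Delta z'_k\|\to\infty$ if $r\ne0$, and $\Delta z'_k$ is bounded if $r=0$. Finally, (8) has a solution with $r=0$ exactly when some $s$ satisfies $As=\lambda s$ and $Cs=\Sigma^{-1}Cv$, that is, exactly when (6) fails. $\blacksquare$

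Condition (6) implies (1), so the condition of [1] is necessary. The proof in [1] is written for a plant with one unstable eigenvector, and in that setting only a small repair is needed.

**Corollary 1.** *In Theorem 1, suppose that $\dim E_\lambda=1$. Then $\|\Delta z'_k\|\to\infty$ if and only if $\kappa\neq\pm1$.*

*Proof.* The space $CE_\lambda$ is spanned by $Cv\ne0$. Hence (6) fails exactly when $\Sigma Cv$ is a multiple of $Cv$. This is the equality case $|\kappa|=1$ of the Cauchy–Schwarz inequality. $\blacksquare$

**Remark 1.** The proof of Theorem 1 needs no controllability hypothesis and no result from [1], [3] or [4]. One calculation gives sufficiency, necessity and the growth rate (9). It also locates the error in [1], which amounts to setting $s=v$. Since $(\lambda I-F)v=\lambda KCv$, that choice is correct only when $K\Sigma^{-1}Cv=KCv$.

**Remark 2.** A bounded actuator injection $u^a_k$ adds the bounded terms $Bu^a_k$ and $CBu^a_k$ to the two equations in (3). The proof uses (3) and (4) only up to bounded terms, so Theorem 1 also holds in the presence of such an injection.

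### C. When several unstable modes are excited

The treatment of the main theorem is now complete. We next allow several eigenvectors, complex eigenvalues and Jordan blocks. The following lemma supplies an attack along any unstable eigenvector; attacks of this kind go back to [3], [4].

**Lemma 1.** *Assume that $F$ is stable. Let $\lambda$ be an unstable eigenvalue of $A$ and let $x\in E_\lambda$. Put $c_k=\lambda^k$ if $|\lambda|>1$, and $c_k=k\lambda^k$ if $|\lambda|=1$. Then the response to $a_{k+1}=-\operatorname{Re}(\lambda c_kCx)$ satisfies $\varepsilon_k\approx\operatorname{Re}(c_kx)$ and $\zeta_k\approx0$.*

*Proof.* Let $d_k=\varepsilon_k-\operatorname{Re}(c_kx)$. Since $Fx+\lambda KCx=\lambda x$, equation (4) gives

$$d_{k+1}=Fd_k+\operatorname{Re}\big((\lambda c_k-c_{k+1})x\big)\approx Fd_k.$$

Hence $d_k\approx0$ by (5), and $\zeta_{k+1}=CAd_k\approx0$. $\blacksquare$

**Theorem 2.** *Assume that $F$ is stable and $\Sigma$ is invertible. Let $A$ have $q\ge1$ unstable eigenvalues, counted with algebraic multiplicity. Consider the condition*

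$$
CE_\lambda\cap\Sigma CE_\lambda=\{0\}\quad\text{for every unstable eigenvalue }\lambda\in\mathbb C. \tag{10}
$$

*(a) If (10) holds, then for every stealthy attack there are constants $\gamma,\beta$ such that*

$$
\|\Delta e_k\|\le\gamma\max_{1\le j\le q}\|\Delta z'_{k+j}\|+\beta\qquad\text{for all }k. \tag{11}
$$

*In particular, the maximum tends to infinity whenever $\|\Delta e_k\|$ does.*

*(b) If (10) fails, then some stealthy attack has $\|\Delta e_k\|\to\infty$ and $\Delta z'_k$ bounded.*

*Proof.* (a) Split $\mathbb R^n$ into the stable and unstable invariant subspaces of $A$. Let the columns of $V\in\mathbb R^{n\times q}$ be a basis of the unstable one, and write $AV=V\Lambda$. A stealthy attack has $\Delta e_{k+1}\approx A\Delta e_k$, so the stable component of $\Delta e_k$ is bounded by (5). Writing the unstable component as $Vc_k$ with $c_k\in\mathbb R^q$, we obtain

$$
\Delta e_k\approx Vc_k,\qquad c_{k+1}\approx\Lambda c_k,\qquad y^a_{k+1}\approx-CAVc_k .
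$$

Sylvester's theorem states that the map $X\mapsto X\Lambda-FX$ is invertible when $\Lambda$ and $F$ have no common eigenvalue [14, Section 2.4.4]. So there is a real $X$ with $X\Lambda-FX=K\Sigma^{-1}CAV$. Defining $N$ by the second equation below, we get the matrix form of (8):

$$
X\Lambda=AX-KN,\qquad N=CAX-\Sigma^{-1}CAV. \tag{12}
$$

The sequence $d_k=\Delta e'_k-Xc_k$ satisfies

$$d_{k+1}\approx Fd_k+(FX+K\Sigma^{-1}CAV-X\Lambda)c_k=Fd_k,$$

so it is bounded. It follows that $\Delta z'_{k+1}\approx Nc_k$, and hence $\Delta z'_{k+j}\approx N\Lambda^{j-1}c_k$ for $1\le j\le q$. An injective linear map on $\mathbb R^q$ is bounded below. Thus (11) follows if $N,N\Lambda,\dots,N\Lambda^{q-1}$ have trivial common kernel.

By the Cayley–Hamilton theorem, their common kernel in $\mathbb C^q$ is invariant under $\Lambda$. If it is nontrivial, it contains an eigenvector $\xi$ of $\Lambda$, whose eigenvalue $\lambda$ is unstable. Then $v=V\xi$ is a nonzero vector of $E_\lambda$. Applying (12) to $\xi$ and using $N\xi=0$ shows that $s=X\xi$ lies in $E_\lambda$ and that $\Sigma Cs=Cv$. Since $Cv\neq0$, this contradicts (10).

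(b) Choose an unstable $\lambda$ and $v,s\in E_\lambda$ with $Cv=\Sigma Cs\ne0$. If $\lambda$ is real, take $v$ and $s$ real by passing to real or imaginary parts. With $c_k$ as in Lemma 1, let $y^a_{k+1}=-\operatorname{Re}(\lambda c_kCv)$. The decoded injection is then $-\operatorname{Re}(\lambda c_kCs)$.

Lemma 1, applied to $v$ and to $s$, gives $\Delta z_k\approx0$, $\Delta z'_k\approx0$ and $\Delta e_k\approx\operatorname{Re}(c_kv)$. The norm of the last sequence tends to infinity. This is clear for real $\lambda$. For nonreal $\lambda$, the vectors $v$ and $\bar v$ are independent, so the real-linear map $c\mapsto\operatorname{Re}(cv)$ is injective on $\mathbb C$ and hence bounded below. $\blacksquare$

## IV. Existence of a Coding Matrix

Section IV of [1] proposes a rotation as the coding matrix whenever $p\ge2$. The number of sensors actually needed depends on the dimensions of the unstable eigenspaces.

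**Corollary 2.** *Assume that $F$ is stable. A real invertible $\Sigma$ satisfying (10) exists if and only if $p\ge2\dim E_\lambda$ for every unstable eigenvalue $\lambda$. In that case almost every real $p\times p$ matrix is such a $\Sigma$.*

*Proof.* Fix $\lambda$ and let $g=\dim E_\lambda=\dim CE_\lambda$. Let the columns of $Y$ be a basis of $CE_\lambda$. For invertible $\Sigma$, condition (10) at $\lambda$ says that $[\,Y\ \ \Sigma Y\,]$ has rank $2g$. This forces $p\ge2g$.

If $p\ge2g$, some complex $\Sigma$ attains this rank, so some minor of order $2g$ is a nonzero polynomial in the entries of $\Sigma$. Take one such minor for each unstable $\lambda$, and multiply these minors and $\det\Sigma$. The product is a nonzero polynomial, so its real zeros have Lebesgue measure zero. $\blacksquare$

## V. Illustrative Examples

In all three examples $n=2$, $B=Q=I$ and $R=2I$. The gain is the Kalman gain $K=PC^T(CPC^T+R)^{-1}$, where $P=A(I-KC)PA^T+Q$. We write

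$$J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$

In Examples 1 and 2, both $C$ and $K$ are invertible, so the detectability and controllability hypotheses of [1] hold. Each attack can be scaled to meet any prescribed positive bound on $\|\Delta z_k\|$.

### A. One unstable eigenvector

**Example 1.** Let $A=\operatorname{diag}(1,0)$ and $C=I$. Then $P=\operatorname{diag}(2,1)$, $K=\operatorname{diag}(\tfrac12,\tfrac13)$ and $F=\operatorname{diag}(\tfrac12,0)$. Take $v=(1,0)^T$ and $y^a_k=-kv$. Induction in (3) gives

$$
\Delta e_k=(k-1+2^{-k})\,v,\qquad \Delta z_{k+1}=(2^{-k}-2)\,v, \tag{13}
$$

so the attack is stealthy and based on $v$.

For $\Sigma=-I$ we have $\kappa=-1$, so (1) holds. Yet $\Delta z'_k=-\Delta z_k$ is bounded, which refutes Theorem 1 of [1] as printed.

For $\Sigma=J$, condition (6) holds. Here $\Delta z'_k=(0,k)^T$ and $\Delta e'_k=(0,-k/3)^T$. The attack is exposed, but the coded error is orthogonal to $v$. Thus the step discussed in Section III-A can fail even when the conclusion is true.

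### B. A repeated unstable eigenvalue

**Example 2.** Let $A=C=I$. Then $P=2I$ and $K=F=\tfrac12I$, and the attack of Example 1 again satisfies (13). Every invertible $\Sigma$ commutes with the matrices in (3), so

$$\Delta e'_k=\Sigma^{-1}\Delta e_k,\qquad \Delta z'_k=\Sigma^{-1}\Delta z_k.$$

Under every coding matrix, the error diverges and the residue change stays bounded. This includes $\Sigma=J$, for which $\kappa=0$. Hence the hypothesis $\dim E_\lambda=1$ cannot be dropped from Corollary 1. Since $J$ turns every real vector through a right angle, the example also refutes the version for several eigenvectors in [1, Lemma 2].

### C. A complex pair of eigenvalues

**Example 3.** Let $A=J$, $p=3$ and $Cx=(x_1,x_2,0)^T$. Then $P=2I$, $K=[\,\tfrac12I\ \ 0\,]$ and $F=\tfrac12J$. Let $\Sigma^{-1}$ add the first coordinate to the third. The eigenvectors for $\pm i$ are $(1,\mp i)^T$, and $\Sigma^{-1}$ moves their outputs out of the range of $C$. So (10) holds.

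Use the attack of Lemma 1 with $\lambda=i$ and $x=(1,-i)^T$. It is stealthy and has $\|\Delta e_k\|\to\infty$. Since $K\Sigma^{-1}=K$, we have $\Delta e'_k=\Delta e_k$ and

$$\Delta z'_{k+1}=\Delta z_{k+1}-\big(0,\,0,\,k\operatorname{Re}(i^{k+1})\big)^T.$$

This is bounded along even $k$. Hence the window in (11) cannot in general be replaced by a single time step.

## VI. Conclusion

For a stable filter and an attack based on one real unstable eigenvector, the coded residue change equals $c_kr$ up to a bounded term, where $r$ is found from one linear system. It diverges exactly when the decoded direction $\Sigma^{-1}Cv$ is not the output of an eigenvector with the same eigenvalue. This corrects the direction condition of [1], and confirms it for one-dimensional eigenspaces except when $\Sigma$ reverses $Cv$. Time-varying codes and attackers who estimate $\Sigma$ are not treated here.
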